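# Inference for model averaging along the Lasso path without sparsity of the coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Averages of debiased Lasso estimators are known to be asymptotically Gaussian when the coefficient vector has $o(\sqrt n/\log p)$ non-zero entries and every penalty is of order $\sigma\sqrt{(\log p)/n}$. In that regime all candidates agree to first order, so the weights do not affect the limit. We construct a data-driven average that is asymptotically Gaussian, uniformly over all $p\ge n$ coordinates, even when the coefficient vector is dense and the grid runs over the whole Lasso path. The design is Gaussian with a sparse precision matrix, and the sparsity level allowed is of optimal order when $\log p=O(n^{1/4})$. The weights solve a quadratic program that needs no estimate of the noise level. Among averages of non-degenerate candidates, they give the shortest confidence intervals and the asymptotically smallest estimation loss. An example shows that they can beat every such candidate by a constant factor.

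**Keywords:** Debiased Lasso, Degrees of Freedom, Dense Signals, Model Averaging.

## 1 Introduction

A confidence interval built on the Lasso depends on a penalty, which is usually chosen from the same data. Model averaging (MA) replaces this choice by a combination of fits. Its weights are random, however, and a randomly weighted mean of Gaussian estimators need not be Gaussian.

Léonard, Pircalabelu and von Sachs (2025), henceforth LPS, average the debiased Lasso of Zhang and Zhang (2014) and van de Geer et al. (2014) with Mallows-type weights. Their Theorem 1 gives asymptotic normality when the number of non-zero coefficients is $s_0=o(\sqrt n/\log p)$. The proof uses that all candidates share one Gaussian term, so it covers only situations where averaging cannot shorten the intervals. Wan, Fang and Jiang (2025) debias a cross-validated average, in a setting where that average is consistent.

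For a single deterministic penalty, more is known. With a sparse precision matrix, Javanmard and Montanari (2018) reach $s_0=o(n/\log^2p)$ in sup-norm, under an additional $\ell_1$ condition on inverse covariance matrices. Bellec and Zhang (2022) reach $s_0=o(n/\log p)$ for one contrast. For bounded $p/n$ and known covariance, Bellec and Zhang (2023) and Celentano, Montanari and Wei (2023) allow inconsistent fits and obtain normality of the debiased estimator for most coordinates. Miolane and Montanari (2021) allow a data-driven penalty, for isotropic designs and for the empirical distribution of the coordinates. For dense coefficients, Zhu and Bradic (2018) and Bradic, Fan and Zhu (2022) construct special tests for one coordinate. To our knowledge, no earlier result gives the coordinate-wise law of an average of debiased Lassos whose data-driven weights matter to first order.

This paper provides such a result. The coefficient vector may be any vector of bounded signal-to-noise ratio, plus $o(n/\log p)$ entries of arbitrary size. The remainder is controlled in sup-norm, at a rate that does not involve $s_0$. We also prove that the weights are optimal and that averaging can be strictly better than selection.

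Section 2 gives the model and shows why the LPS procedure must be modified. Section 3 defines the estimator and its weights. Section 4 contains the results and Section 5 concludes. The remaining proofs are in Section 6.

## 2 Framework

We observe
$$Y=\mathbf X\beta_0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\quad\sigma>0,$$
where the $n\times p$ matrix $\mathbf X$ is independent of $\epsilon$ and has i.i.d. $\mathcal N(0,\Sigma)$ rows. Its $j$th column is $X_j$, and $\mathbf X_{-j}$ omits that column. The precision matrix $\Omega=\Sigma^{-1}$ has rows $\Omega_j$, each with at most $s_\Omega$ non-zero entries, and $\hat\Omega$ is an estimator of it. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\ell=\log p$.

For a grid $0<\lambda_1<\dots<\lambda_M$, let
$$\hat\beta_m^{Lasso}=\arg\min_\beta\Big(\frac1n\|Y-\mathbf X\beta\|^2+\lambda_m\|\beta\|_1\Big),\qquad r_m=Y-\mathbf X\hat\beta_m^{Lasso}.$$
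Let $\hat s_m$ be the number of non-zero entries of $\hat\beta_m^{Lasso}$, and set $\nu_m=n-\hat s_m$. We use the following standard facts (Tibshirani and Taylor, 2012; Tibshirani, 2013).

- Almost surely, the solution is unique and $\hat s_m\le n$.
- The KKT conditions read $\mathbf X^Tr_m\in(n\lambda_m/2)\,\partial\|\hat\beta_m^{Lasso}\|_1$.
- The residual $r_m$ is the projection of $Y$ onto $\{v:\|\mathbf X^Tv\|_\infty\le n\lambda_m/2\}$. Almost surely, the Jacobian of this projection at $Y$ has trace $\nu_m$.

LPS average the estimators $\hat\beta_m^{Lasso}+\hat\Omega\mathbf X^Tr_m/n$. Their weights minimize, over the simplex, the mean squared residual of the average plus $2\hat\sigma^2\sum_mw_m\hat s_m/n$. They recommend a grid covering the whole path. Their theorem is stated for $\lambda_m=O(\sqrt{\ell/n})$, but its proof also needs a matching lower bound. That bound cannot be dropped.

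**Example 1.** Let $p=n^2$, $\Sigma=\hat\Omega=I_p$, $\sigma=1$ and $\hat\sigma\to1$ in probability. Take $M=o(n)$, $\lambda_1=o(1/n)$ and $\beta_0=(3/\sqrt n,0,\dots,0)^T$. Then the first coordinate of the LPS estimator is $o_{\mathbb P}(n^{-1/2})$, and the coverage of its nominal 95% interval tends to zero. The proof is in Section 6.

## 3 Proposed procedure

We use the degrees-of-freedom adjustment of Javanmard and Montanari (2014) and Bellec and Zhang (2022). For models with $\nu_m>0$, set
$$R_m=\frac{r_m}{\nu_m},\qquad \hat\beta^d_m=\hat\beta_m^{Lasso}+\hat\Omega\mathbf X^TR_m.$$
For a probability vector $\mathbf w$ on these models, define
$$\hat\beta^{MA}(\mathbf w)=\sum_mw_m\hat\beta_m^d,\qquad S(\mathbf w)=\Big\|\sum_mw_mR_m\Big\|.$$
The standard error of coordinate $j$ will be $\hat\Omega_{jj}^{1/2}S(\mathbf w)$.

**Remark 1.** For a single model, $nS^2$ is the generalized cross-validation criterion. Its role as a variance estimate is known (Miolane and Montanari, 2021). Bellec et al. (2025) use inner products of adjusted residuals to estimate the risk of ensembles.

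### 3.1 Choice of the weight vector

We want to minimize $S$ while discarding two kinds of degenerate models: those that nearly interpolate, and those whose penalty is far too large. The second kind is detected by the scale-free penalty
$$\kappa_m=\frac{n\lambda_m}{2\|r_m\|},$$
which is the parametrization of the scaled Lasso (Sun and Zhang, 2012). Fix any constants $a\in(0,1/2]$ and $K\ge4$, and let $\kappa_0=K\sqrt\ell$. Define
$$q_m=\psi(\nu_m)\,\phi(\kappa_m),\qquad \psi(x)=\min\{x,\,2x-an\}_+,\qquad \phi(x)=\min\{1,\,2-x/\kappa_0\}_+ .$$
Then $0\le q_m\le\nu_m$. We call model $m$ *regular* if $\nu_m\ge an$ and $\kappa_m\le\kappa_0$, in which case $q_m=\nu_m$. Let $\mathcal H_0$ be the set of probability vectors on regular models, and $\mathcal H_+$ the set of those on models with $q_m>0$.

The weights are
$$\hat\alpha\in\arg\min_{\alpha\in[0,\infty)^M}\Big(\frac12\Big\|\sum_m\alpha_mr_m\Big\|^2-\sum_m\alpha_mq_m\Big),\qquad \hat w_m=\frac{\hat\alpha_m\nu_m}{\sum_k\hat\alpha_k\nu_k}.\tag{1}$$
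Any measurable choice of minimizer is allowed. If all $q_m$ vanish, which will have probability tending to zero, the estimator is defined arbitrarily.

**Proposition 1.** *Suppose $Y\ne0$.*

1. *If $r,r'$ are the residuals at penalties $\lambda>\lambda'$, then*
$$r^Tr'\ge\|r'\|^2>0,\qquad \|r-r'\|^2\le\frac{\lambda-\lambda'}{\lambda+\lambda'}\big(\|r\|^2-\|r'\|^2\big).\tag{2}$$
2. *Problem (1) has a solution, and $\hat v=\sum_m\hat\alpha_mr_m$ is unique. Moreover,*
$$r_m^T\hat v\ge q_m\ \text{ for all }m,\qquad\|\hat v\|^2=\sum_m\hat\alpha_mq_m,\qquad\hat\alpha_m>0\Rightarrow q_m>0.\tag{3}$$
3. *If $\mathcal H_0\neq\emptyset$, then $\hat{\mathbf w}\in\mathcal H_+$ and $S(\hat{\mathbf w})\le\min_{\mathbf w\in\mathcal H_0}S(\mathbf w)$.*

*Proof.* 1. The two polyhedra are homothetic, so the projection inequalities give
$$(Y-r)^T(r/\lambda-r'/\lambda')\ge0,\qquad (Y-r')^T(r'/\lambda'-r/\lambda)\ge0.$$
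Adding them yields $(\lambda+\lambda')r^Tr'\ge\lambda'\|r\|^2+\lambda\|r'\|^2$. This is equivalent to the second inequality in (2). It follows that $\|r\|\ge\|r'\|$, and then that $r^Tr'\ge\|r'\|^2$. Finally, $r'\ne0$ because $0$ is interior to the polyhedron.

2. The Gram matrix of the residuals has positive entries, so the objective is coercive on the orthant. The optimality conditions are $r_m^T\hat v\ge q_m$, with equality when $\hat\alpha_m>0$. In that case $q_m=r_m^T\hat v>0$, and (3) follows. Any $v$ with $r_m^Tv\ge q_m$ for all $m$ satisfies $\hat v^Tv\ge\|\hat v\|^2$. Hence $\hat v$ is the unique such vector of minimal norm.

3. By (3), $S(\hat{\mathbf w})=\|\hat v\|/\sum_m\hat\alpha_m\nu_m\le1/\|\hat v\|$. For $\mathbf w\in\mathcal H_0$, we have $S(\mathbf w)\|\hat v\|\ge\sum_mw_mr_m^T\hat v/\nu_m\ge1$. □

## 4 Theoretical properties

All limits are taken as $n\to\infty$, and all model parameters may depend on $n$.

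**Assumption 0.** *We have $p\ge n$ and $\max_j\Sigma_{jj}\le1$. The eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$.*

**Assumption 1.** *We have $\max_j\|\hat\Omega_j-\Omega_j\|_1=O_{\mathbb P}(s_\Omega\sqrt{\ell/n})$, and*
$$\delta_n:=\frac{s_\Omega\log p}{\sqrt n}\to0,\qquad\omega_n:=\frac{s_\Omega\log^3p}{n}\to0.$$

**Assumption 2.** *We can write $\beta_0=b+d$, where $b$ has $s=o(n/\log p)$ non-zero entries and $\|d\|=O(\sigma)$.*

**Assumption 3.** *The grid is deterministic, with $\log M=O(\log p)$, $\lambda_1\le\sigma/\sqrt n$, $\lambda_M\ge\sigma$ and $\lambda_{m+1}\le2\lambda_m$.*

The node-wise Lasso, with suitable penalties of order $\sqrt{\ell/n}$, has the rate required in Assumption 1 (van de Geer et al., 2014, Theorem 2.4). If $\log p=O(n^{1/4})$, then $\delta_n\to0$ implies $\omega_n\to0$. With $b=0$, Assumption 2 asks only for a bounded signal-to-noise ratio. The grid may extend arbitrarily close to $0$ and beyond the point where the Lasso vanishes, subject to the bound on $M$.

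**Theorem 1.** *Under Assumptions 0–3, the following statements hold.*

1. *We have*
$$\frac{\hat\beta^{MA}(\hat{\mathbf w})-\beta_0}{S(\hat{\mathbf w})}=W+\Delta,\qquad W_j\sim\mathcal N(0,\Omega_{jj})\ \text{ for every }j,$$
$$\|\Delta\|_\infty=O_{\mathbb P}\big(\delta_n+\omega_n^{1/6}\big)=o_{\mathbb P}(1).$$
2. *For any deterministic set $J$ of coordinates with $|J|^2\omega_n\to0$, there is a vector $\tilde W_J\sim\mathcal N(0,\Omega_{JJ})$ such that $\|W_J-\tilde W_J\|_\infty=o_{\mathbb P}(1)$.*

Since $\|W\|_\infty\max_j|\hat\Omega_{jj}-\Omega_{jj}|=O_{\mathbb P}(\delta_n)$, the intervals
$$\hat\beta_j^{MA}(\hat{\mathbf w})\pm\Phi^{-1}(1-\gamma/2)\,\hat\Omega_{jj}^{1/2}S(\hat{\mathbf w})$$
have coverage tending to $1-\gamma$, uniformly in $j$. With the critical value $\Phi^{-1}(1-\gamma/(2p))+c$, for any fixed $c>0$, they cover all coefficients simultaneously with probability at least $1-\gamma-o(1)$.

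**Remark 2.** LPS allow $s_\Omega=o(n/\log p)$. This is impossible for dense coefficients. For $2\le s_\Omega\le\min\{p^c,n/(4\ell)\}$ with $c<1/2$ and bounded $\|\beta_0\|$, no valid test detects all shifts of a coefficient by a small multiple of $s_\Omega\ell/n$ (Bradic, Fan and Zhu, 2022, Theorem 2). The order $\sqrt n/\log p$ in Assumption 1 therefore cannot be raised.

The proof compares the whole procedure, including its weights, with a version that never sees column $j$. Removing a column is the device of Javanmard and Montanari (2018). Exact Gaussian pivots based on it appear in Liu et al. (2022) and Celentano, Montanari and Wei (2023).

In all proofs we rescale so that $\sigma=1$ and take $n$ large. The constants $c,C$ depend only on $a$, $K$ and the bounds in the assumptions. Put
$$A=\sqrt{s_\Omega\ell},\qquad\eta=(A/\sqrt n)^{1/2},\qquad z_j=\mathbf X\Omega_j,$$
and let $\mathcal F_j$ be generated by $(\mathbf X_{-j},\epsilon)$. Then $z_j\sim\mathcal N(0,\Omega_{jj}I_n)$ is independent of $\mathcal F_j$, and $\sqrt\ell\,\eta=\omega_n^{1/4}$.

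Let $r_m^{(j)}$ be the residual of the Lasso of $Y-\beta_{0,j}X_j$ on $\mathbf X_{-j}$ at penalty $\lambda_m$. Set
$$\kappa_m^{(j)}=\frac{n\lambda_m}{2\|r_m^{(j)}\|},\qquad q_m^{(j)}=\psi\big(\epsilon^Tr_m^{(j)}\big)\,\phi\big(\kappa_m^{(j)}\big).$$
These quantities are $\mathcal F_j$-measurable. The inner product with $\epsilon$ serves as a Lipschitz substitute for the discontinuous count $\nu_m$. The following lemma is proved in Section 6.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-C/n$ on which the following hold.*

*(a) Some regular model $m^*$ has $\kappa_{m^*}\ge\kappa_0/2$ and $\hat s_{m^*}\le n/\sqrt\ell$.*

*(b) For all $j,m$ with $q_m>0$ or $q_m^{(j)}>0$, and with $h=\hat\beta^{Lasso}_{m,j}-\beta_{0,j}$,*
$$c\sqrt n\le\|r_m\|,\|r_m^{(j)}\|\le C\sqrt n,\qquad p^{-3}\le\lambda_m\le C\sqrt{\ell/n},\tag{4}$$
$$|h|\le CA/\sqrt n,\qquad\|r_m-r_m^{(j)}\|\le CA,\qquad|q_m-q_m^{(j)}|\le CA\sqrt n,\tag{5}$$
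$$\big|\nu_mh+z_j^Tr_m-z_j^Tr_m^{(j)}\big|\le CA\sqrt\ell.\tag{6}$$

*Proof of Theorem 1.* **Step 1: expansion of each candidate.** By (4), (6), Assumption 1 and $\|\mathbf X^Tr_m\|_\infty\le n\lambda_m/2$,
$$\nu_m(\hat\beta^d_{m,j}-\beta_{0,j})=z_j^Tr_m^{(j)}+O_{\mathbb P}(s_\Omega\ell),\tag{7}$$
uniformly over $j$ and over $m$ with $q_m>0$.

**Step 2: stability of the quadratic program.** Let $\alpha^{(j)}$ solve (1) with $(r_m^{(j)},q_m^{(j)})$ in place of $(r_m,q_m)$. Parts 1 and 2 of Proposition 1 apply to this problem too. In particular, $v^{(j)}=\sum_m\alpha_m^{(j)}r_m^{(j)}$ is unique and $\mathcal F_j$-measurable.

On $\mathcal E$, relations (2)–(4) give $cn(\sum_m\hat\alpha_m)^2\le\|\hat v\|^2\le n\sum_m\hat\alpha_m$ and $\|\hat v\|\ge q_{m^*}/\|r_{m^*}\|$. The first argument also applies to $\alpha^{(j)}$, since $q_m^{(j)}\le2n$ by (5). Thus
$$\sum_m(\hat\alpha_m+\alpha_m^{(j)})\le C,\qquad c\sqrt n\le\|\hat v\|\le C\sqrt n,\qquad\|v^{(j)}\|\le C\sqrt n.\tag{8}$$
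By (3) and (5),
$$\hat v^Tv^{(j)}=\sum_m\hat\alpha_mr_m^Tv^{(j)}\ge\sum_m\hat\alpha_m\big(q_m^{(j)}-CA\sqrt n\big)\ge\|\hat v\|^2-CA\sqrt n.$$
Symmetrically, $\hat v^Tv^{(j)}\ge\|v^{(j)}\|^2-CA\sqrt n$. Let $\hat u$ and $u_j$ be the normalizations of $\hat v$ and $v^{(j)}$, where the zero vector is normalized to a fixed unit vector. Adding the two inequalities gives, on $\mathcal E$,
$$\|\hat v-v^{(j)}\|\le C\eta\sqrt n,\qquad\|\hat u-u_j\|\le C\eta.\tag{9}$$
Define $W_j=z_j^Tu_j$. By independence, $W_j\sim\mathcal N(0,\Omega_{jj})$ exactly.

**Step 3: effect of the random weights.** Let $x_j=\sum_m(\hat\alpha_m-\alpha_m^{(j)})r_m^{(j)}$. By (1), (7) and (8),
$$\frac{\hat\beta_j^{MA}(\hat{\mathbf w})-\beta_{0,j}}{S(\hat{\mathbf w})}=\frac{\|v^{(j)}\|}{\|\hat v\|}W_j+\frac{z_j^Tx_j}{\|\hat v\|}+O_{\mathbb P}(\delta_n).\tag{10}$$
The first term is $W_j+O_{\mathbb P}(\sqrt\ell\,\eta)$, uniformly in $j$. By (5), (8) and (9), $\|x_j\|\le C\eta\sqrt n$ on $\mathcal E$. Because $x_j$ depends on $z_j$, this bound is not enough. We also use that the residual path is short.

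For a large constant $C_0$, let
$$\mathcal I_j=\{m:\ p^{-3}\le\lambda_m\le1,\ \|r_m^{(j)}\|\le C_0\sqrt n\}.$$
This set is $\mathcal F_j$-measurable, and on $\mathcal E$ it contains the supports of $\hat\alpha$ and $\alpha^{(j)}$. Apply (2), the bound $(\lambda-\lambda')/(\lambda+\lambda')\le\log(\lambda/\lambda')$ and the Cauchy–Schwarz inequality. They show that the polygonal line through $r_m^{(j)}$, $m\in\mathcal I_j$, has length at most $C_0\sqrt{3n\ell}$.

Cut this line into $N$ arcs of equal length and take the first vertex of each arc that contains one. Let $P_j$ be the orthogonal projection onto the span of these vertices. It is $\mathcal F_j$-measurable, has rank at most $N$, and satisfies $\|(I-P_j)r_m^{(j)}\|\le C\sqrt{n\ell}/N$ for $m\in\mathcal I_j$. Conditional Gaussian tail bounds give, with probability tending to one,
$$\|P_jz_j\|\le C(\sqrt N+\sqrt\ell),\qquad|z_j^T(I-P_j)r_m^{(j)}|\le C\ell\sqrt n/N$$
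for all $j$ and all $m\in\mathcal I_j$. With (8), this yields
$$\frac{|z_j^Tx_j|}{\sqrt n}\le C\Big\{(\sqrt N+\sqrt\ell)\eta+\frac\ell N\Big\}.$$
For $N=\lceil(\ell/\eta)^{2/3}\rceil$, the right side is at most $C\omega_n^{1/6}$. Part 1 follows from (10).

**Step 4: joint law.** Let $\mathcal F_J$ be generated by $(\mathbf X_{-J},\epsilon)$. Every square-integrable function $F$ of $(\mathbf X,\epsilon)$ satisfies
$$\mathbb E\big(F-\mathbb E[F|\mathcal F_J]\big)^2\le C\sum_{j\in J}\mathbb E\big(F-\mathbb E[F|\mathcal F_j]\big)^2.\tag{11}$$
This is the spectral gap of the Gaussian Gibbs sampler (Amit, 1996), and we recall the argument.

Given $\mathcal F_J$, the matrix $\mathbf X_J$ equals its mean plus $G\Omega_{JJ}^{-1/2}$, with $G$ standard Gaussian. Let $a_j$ be the normalized $j$th column of $\Omega_{JJ}^{1/2}$, so that $\sum_ja_ja_j^T\succeq cI$. Conditioning further on $\mathcal F_j$ reveals $Q_jG:=G(I-a_ja_j^T)$. On the $k$th Wiener chaos, $k\geq1$, this conditional expectation acts as $Q_j^{\otimes k}$. Now (11) follows from
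$$\sum_j(I-Q_j^{\otimes k})\succeq\sum_j(I-Q_j)\otimes I^{\otimes(k-1)}\succeq cI.$$

By (9) and $\mathbb P(\mathcal E^c)\le C/n$, we have $\mathbb E\|\hat u-u_j\|^2\le C\eta^2$. Let $u_J$ be the normalization of $\mathbb E[\hat u|\mathcal F_J]$. Since $\|\hat u-u_J\|\le2\|\hat u-\mathbb E[\hat u|\mathcal F_J]\|$, inequality (11) gives $\mathbb E\|\hat u-u_J\|^2\le C|J|\eta^2$.

The family $(z_j)_{j\in J}$ is independent of $\mathcal F_J$, so $\tilde W_J=(z_j^Tu_J)_{j\in J}\sim\mathcal N(0,\Omega_{JJ})$. As $u_j-u_J$ is $\mathcal F_j$-measurable,
$$\|W_J-\tilde W_J\|_\infty=O_{\mathbb P}(\sqrt\ell)\max_{j\in J}\|u_j-u_J\|=O_{\mathbb P}\big((|J|^2\omega_n)^{1/4}\big).\qquad\square$$

The next result shows that the intervals have length of order $\sigma/\sqrt n$. It also recovers the exact decomposition of LPS at nearly linear sparsity.

**Proposition 2.** *Under Assumptions 0–3,*
$$\sigma^2(1-o_{\mathbb P}(1))\le nS(\hat{\mathbf w})^2\le(\sigma^2+d^T\Sigma d)(1+o_{\mathbb P}(1)).$$
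*If $\beta_0$ has $s_0=o(n/\log^2p)$ non-zero entries, then*
$$\big\|\sqrt n\big(\hat\beta^{MA}(\hat{\mathbf w})-\beta_0\big)-\hat\Omega\mathbf X^T\epsilon/\sqrt n\big\|_\infty=o_{\mathbb P}(\sigma).$$

In particular, the efficient variance $\sigma^2\Omega_{jj}$ is attained whenever $\|d\|=o(\sigma)$.

We now turn to losses. Let $\mathcal L(\mathbf w)=\|\hat\beta^{MA}(\mathbf w)-\beta_0\|^2$, and let $L_n(\mathbf w)=\|\mathbf X(\hat\beta^{MA}(\mathbf w)-\beta_0)\|^2/n$ be the prediction loss of LPS.

**Theorem 2.** *Under Assumptions 0–3,*
$$\sup_{\mathbf w\in\mathcal H_+}\Big|\frac{\mathcal L(\mathbf w)}{\operatorname{tr}(\Omega)S(\mathbf w)^2}-1\Big|=o_{\mathbb P}(1),\qquad\frac{\mathcal L(\hat{\mathbf w})}{\inf_{\mathbf w\in\mathcal H_0}\mathcal L(\mathbf w)}\le1+o_{\mathbb P}(1).$$
*If also $p/n\to\infty$, both statements hold for $L_n$, with $p^2/n$ in place of $\operatorname{tr}(\Omega)$.*

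The comparison class is large. By Lemma 3(b) below, with probability tending to one, every model with $\lambda_m\le(K/3)\sigma\sqrt{\ell/n}$ and $\hat s_m\le(1-a)n$ is regular.

Our last result shows that the variance in Theorem 1 cannot in general be attained by selecting one of the candidates.

**Proposition 3.** *Let $p=n$, $\Sigma=I_p$, $\sigma=1$ and $\beta_0=(\mu/\sqrt n)(1,\dots,1)^T$, and let Assumption 3 hold. For every sufficiently small fixed $\mu>0$, there is $c_\mu>0$ such that, with probability tending to one,*
$$S(\hat{\mathbf w})^2\le(1-c_\mu)\min_{m:\,q_m>0}\|R_m\|^2.$$

By Theorem 2, the estimation loss is also reduced by a constant factor.

## 5 Conclusion

Normality of a model average does not require its candidates to be asymptotically equivalent. Here it follows from two facts: the optimal averaged residual changes little when a column is removed, and the residual path is short. This gives valid inference with optimal weights for dense coefficients.

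The results assume a Gaussian design with bounded spectrum, Gaussian errors and a deterministic grid. For dense coefficients, joint normality is proved only for groups of size $o(\omega_n^{-1/2})$. Optimality for $L_n$ is proved only when $p/n\to\infty$.

## 6 Supplementary material

### Proofs

We begin with an exponential form of Stein's identity. Bellec and Zhang (2021) study the variance of the same quantity. The change of variables used here is classical; see Üstünel and Zakai (2000).

**Lemma 2.** *Let $\Pi$ be the projection onto a non-empty polyhedron in $\mathbb R^n$, and let $D$ be the trace of its Jacobian. Fix $y,v\in\mathbb R^n$ and $t\ne0$. Let $g\sim\mathcal N(0,I_n)$ and $f(g)=\{\Pi(y+tg)-v\}/t$. For $0<\theta\le1/2$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$|g^Tf(g)-D(y+tg)|\le\theta(\|f(g)\|^2+n)+x/\theta.$$

*Proof.* The map $f$ is 1-Lipschitz. Almost everywhere, its Jacobian is an orthogonal projection of rank $D$. For $|\theta|\le1/2$, the map $g\mapsto g+\theta f(g)$ is therefore a bi-Lipschitz bijection with Jacobian determinant $(1+\theta)^D$. Changing variables in the Gaussian integral gives
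$$\mathbb E\big[(1+\theta)^D\exp(-\theta g^Tf-\theta^2\|f\|^2/2)\big]=1.$$
Since $\log(1+\theta)\ge\theta-\theta^2$ and $D\le n$, we get $\mathbb E\exp\{\theta(D-g^Tf)-\theta^2(\|f\|^2+n)\}\le1$. Apply Markov's inequality with both signs of $\theta$. □

**The event $\mathcal E$.** Let $\xi=Y-\mathbf Xb=\mathbf Xd+\epsilon$. Let $\Pi_{jm}$ be the projection onto $\{v:\|\mathbf X_{-j}^Tv\|_\infty\le n\lambda_m/2\}$, and define
$$\rho_{jm}(t)=\Pi_{jm}(Y-\beta_{0,j}X_j-tX_j).$$
Then $\rho_{jm}(0)=r_m^{(j)}$. Minimizing the Lasso objective over the other coordinates shows that $\rho_{jm}(h)=r_m$ for $h=\hat\beta_{m,j}^{Lasso}-\beta_{0,j}$.

Put $k_0=\lceil n/\sqrt\ell\rceil$ and $\mathcal T=\{i/p:i\in\mathbb Z,\ 1\le|i|\le p^4\}$. Let $\mathcal E$ be the event that the following hold for all $j$ and $m$.

- **(E1)** $\|\epsilon\|,\|X_j\|\le2\sqrt n$; $\ \|z_j\|,\|\xi\|\le C\sqrt n$; $\ |\|\epsilon\|^2-n|\le C\sqrt{n\ell}$; and $|z_j^Tr_m^{(j)}|\le C\sqrt\ell\,\|r_m^{(j)}\|$.
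- **(E2)** $\|u\|\le C\|\mathbf Xu\|/\sqrt n+C\sqrt{\ell/n}\,\|u\|_1$ for all $u\in\mathbb R^p$.
- **(E3)** The $n$th singular value of $\mathbf X$ is at least $cp^{-3/2}$, and $\|\mathbf X_T\|\le C\sqrt n+\sqrt{2k_0\log(2p)}$ whenever $|T|=k_0$.
- **(E4)** $|\epsilon^Tr_m-\nu_m|\le C\sqrt{\ell/n}\,(\|r_m\|^2+n)$.
- **(E5)** For all $t\in\mathcal T$, with $\rho=\rho_{jm}$,
$$\big|z_j^T\{\rho(0)-\rho(t)\}-t\,\epsilon^T\rho(t)\big|\le C|t|\sqrt{\ell/n}\,(\|\rho(t)\|^2+n).$$

We check that $\mathbb P(\mathcal E^c)\le C/n$. Item (E1) follows from Gaussian and $\chi^2$ tail bounds. Item (E2) holds with probability at least $1-Ce^{-cn}$ by Theorem 1 of Raskutti, Wainwright and Yu (2010).

For the first part of (E3), an $n\times n$ standard Gaussian matrix $G$ satisfies $\mathbb P(\|G^{-1}\|\ge x)\le2.35\sqrt n/x$ (Sankar, Spielman and Teng, 2006). Apply this to $n$ columns of $\mathbf X\Sigma^{-1/2}$ with $x=p^{3/2}$. For the second part, let $U$ be the set of $k_0$-sparse unit vectors and $g\sim\mathcal N(0,I_p)$. The Chevet–Gordon inequality (Gordon, 1985) gives
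$$\mathbb E\sup_{u\in U}\|\mathbf Xu\|\le\sqrt{n\|\Sigma\|}+\mathbb E\sup_{u\in U}g^T\Sigma^{1/2}u\le\sqrt{n\|\Sigma\|}+\sqrt{2k_0\log(2p)},$$
and Gaussian concentration gives the claim.

For (E4) and (E5), use Lemma 2 with $\theta=\sqrt{\ell/n}$ and $x=C\ell$, together with a union bound over the $p^{O(1)}$ triples $(j,m,t)$. Conditioning on $\mathbf X$ and taking $g=\epsilon$ gives (E4). Let $D_t$ be the trace of the Jacobian of $\Pi_{jm}$ at $Y-\beta_{0,j}X_j-tX_j$. The same conditioning gives
$$|\epsilon^T\rho(t)-D_t|\le C\sqrt{\ell/n}\,(\|\rho(t)\|^2+n).$$
Next condition on $\mathcal F_j$, which fixes $X_j-z_j/\Omega_{jj}$, and take $g=z_j/\Omega_{jj}^{1/2}$. The function $f=\Omega_{jj}^{1/2}\{\rho(0)-\rho(t)\}/t$ has the form required in Lemma 2, and $\|f\|\le\Omega_{jj}^{1/2}\|X_j\|$. Together with (E1), the lemma gives
$$\big|z_j^T\{\rho(0)-\rho(t)\}/t-D_t\big|\le C\sqrt{n\ell}.$$
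Eliminating $D_t$ yields (E5).

**Lemma 3.** *On $\mathcal E$, the following hold.*

*(a) If $\kappa_m\le2\kappa_0$, then $\|r_m\|\le(1+o(1))\|\xi\|$ and $\|\hat\beta_m^{Lasso}-\beta_0\|\le p^3$. If $\kappa_m^{(j)}\le2\kappa_0$, then $\|r_m^{(j)}\|\le C\sqrt n$. In either case, $\lambda_m\le C\sqrt{\ell/n}$.*

*(b) If $\kappa_m\ge\kappa_0/2$, then $\hat s_m\le n/\sqrt\ell$. If $\nu_m\ge n/2$, then $\|r_m\|\ge\sqrt n/5$.*

*Proof.* (a) Drop the index $m$ and put $u=\hat\beta^{Lasso}-b$, so that $r=\xi-\mathbf Xu$. The KKT conditions give
$$r^T\mathbf Xu\ge\frac{n\lambda}2\big(\|\hat\beta^{Lasso}\|_1-\|b\|_1\big)\ge\frac{n\lambda}2\big(\|u\|_1-2\sqrt s\|u\|\big).\tag{12}$$
Hence $\|r\|-\|\xi\|\le\kappa(2\sqrt s\|u\|-\|u\|_1)$. Suppose $\|r\|>\|\xi\|$. Then $\|u\|_1\le2\sqrt s\|u\|$, and (E2) with $s\ell=o(n)$ gives $\|u\|\le C\|r\|/\sqrt n$. Therefore
$$\|r\|-\|\xi\|\le C\kappa_0\sqrt{s/n}\,\|r\|=o(\|r\|).$$
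The same argument applies to $r^{(j)}$, with $b_{-j}$ and $\xi-d_jX_j$ in place of $b$ and $\xi$. The bound on $\lambda$ follows from the definitions of $\kappa$ and $\kappa^{(j)}$.

With $\mathbf X^+$ the pseudoinverse, the vector $b+\mathbf X^+\xi$ interpolates $Y$. Comparing Lasso objectives and using (E3) gives $\|\hat\beta^{Lasso}\|_1\le\|b\|_1+Cp^{5/2}$. Thus $\|u\|_1\le2\sqrt s\|u\|+Cp^{5/2}$. Since $\|\mathbf Xu\|\le C\sqrt n$, (E2) gives $\|u\|\le Cp^{5/2}$, and so $\|u-d\|\le p^3$.

(b) If $\hat s_m\ge k_0$, take a set $T$ of $k_0$ active variables. The KKT conditions give $\|\mathbf X_T^Tr_m\|=\kappa_m\sqrt{k_0}\|r_m\|$. By (E3),
$$\kappa_m\le C\ell^{1/4}+\sqrt{2\log(2p)}<2\sqrt\ell\le\kappa_0/2.$$
If $\|r_m\|<\sqrt n/5$, then (E1) and (E4) give $\nu_m\le2n/5+o(n)<n/2$. □

*Proof of Lemma 1.* (a) If $\kappa_1\ge\kappa_0/2$, then Lemma 3(b) and $\lambda_1\le n^{-1/2}$ give $\kappa_1\le5/2$, a contradiction. Since $\lambda_M\ge1$, Lemma 3(a) gives $\kappa_M>2\kappa_0$. By (2), $\|r_m\|$ is non-decreasing in $m$, so $\kappa_{m+1}\le2\kappa_m$. The first index $m^*$ with $\kappa_{m^*}\ge\kappa_0/2$ therefore has $\kappa_{m^*}\le\kappa_0$. Lemma 3(b) completes the claim.

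(b) Drop the indices on $\rho,r,\nu,\lambda$ and $z$. By Lemma 3(a) and $\|\Omega_j\|_1\le C\sqrt{s_\Omega}$,
$$n\lambda\le C\sqrt{n\ell},\qquad\|\Omega_j\|_1\,n\lambda\le CA\sqrt n.\tag{13}$$
The map $\rho$ is $2\sqrt n$-Lipschitz, and every $t\in[-p^3,p^3]$ is within $1/p$ of $\mathcal T$. Since $p\ge n$, (E5) extends to
$$\big|z^T\{\rho(0)-\rho(t)\}-t\,\epsilon^T\rho(t)\big|\le C\big(1+|t|\sqrt{n\ell}\big)\tag{14}$$
whenever $|t|\le p^3$ and $\|\rho(t)\|\le C'\sqrt n$, with $C$ depending on $C'$. We first show that $|h|\le CA/\sqrt n$.

*Case $q_m>0$.* Here $\nu>an/2$. Lemma 3(a) gives $\|r\|\le C\sqrt n$ and $|h|\le p^3$, and (E4) gives $\epsilon^Tr\ge an/3$. By (13), $|z^Tr|=|\Omega_j^T\mathbf X^Tr|\le CA\sqrt n$. By (E1),
$$|z^T\rho(0)|\le C\sqrt\ell\,(\|r\|+2\sqrt n|h|).$$
Taking $t=h$ in (14) yields $|h|(an/3-C\sqrt{n\ell})\le CA\sqrt n$, which is the required bound.

*Case $q_m^{(j)}>0$.* Here $\epsilon^T\rho(0)>an/2$ and $\|\rho(0)\|\le C\sqrt n$. Let $t_0=C_1A/\sqrt n$, where $C_1$ is a constant to be chosen. Since $t_0=o(1)$, we have $\epsilon^T\rho(\pm t_0)\ge an/3$, and (14) applies at $\pm t_0$ with a constant free of $C_1$. Thus
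$$z^T\rho(t_0)\le C\sqrt{n\ell}-ant_0/4.$$
For every $t$, we have $\|\mathbf X_{-j}^T\rho(t)\|_\infty\le n\lambda/2$. By (13), this implies $|\Omega_{jj}X_j^T\rho(t)-z^T\rho(t)|\le CA\sqrt n$. For large $C_1$ we conclude that $X_j^T\rho(t_0)<-n\lambda/2$. In the same way, $X_j^T\rho(-t_0)>n\lambda/2$.

Projections are monotone maps, so $t\mapsto X_j^T\rho(t)$ is non-increasing. The KKT conditions give $|X_j^T\rho(h)|\le n\lambda/2$. Hence $|h|<t_0$.

In both cases, $\|r-\rho(0)\|\le2\sqrt n|h|\le CA=o(\sqrt n)$, so both residuals have norm at most $C\sqrt n$. By (E4),
$$|\nu-\epsilon^Tr|\le C\sqrt{n\ell},\qquad|\nu-\epsilon^T\rho(0)|\le CA\sqrt n.$$
Both inner products are then at least $an/3$, so both norms are at least $a\sqrt n/6$. Consequently $|\kappa_m-\kappa_m^{(j)}|\le C\kappa_0A/\sqrt n$. Since $\psi$ is 2-Lipschitz and $\phi$ is $\kappa_0^{-1}$-Lipschitz, (5) follows.

Taking $t=h$ in (14) now gives (6). Finally, (E3) gives $c\sqrt n\le\|r\|\le Cp^{3/2}\|\mathbf X^Tr\|\le Cp^2n\lambda$, so $\lambda\ge p^{-3}$. □

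*Proof of Proposition 2.* Work on $\mathcal E$ and put $\hat R=\sum_m\hat w_mR_m$, so that $\hat u=\hat R/\|\hat R\|$. By (E4) and (4),
$$\epsilon^TR_m=1+O(\sqrt{\ell/n})\quad\text{uniformly over }m\text{ with }q_m>0.\tag{15}$$
The same relation holds for $\hat R$, so $S(\hat{\mathbf w})\ge(1-o(1))/\|\epsilon\|$. By Proposition 1 and Lemmas 1(a) and 3(a),
$$S(\hat{\mathbf w})\le\|R_{m^*}\|\le(1+o(1))\|\xi\|/n.$$
Since $\xi\sim\mathcal N(0,(1+d^T\Sigma d)I_n)$, the first claim follows.

For the second claim, take $b=\beta_0$ and $u=\hat\beta^{Lasso}_{m^*}-\beta_0$. By (15), $\|r_{m^*}\|\ge(1-o(1))\sqrt n$, so $n\lambda_{m^*}/2\ge(2-o(1))\sqrt{n\ell}$. With probability tending to one,
$$\|\mathbf X^T\epsilon\|_\infty\le\sqrt{3\ell}\,\|\epsilon\|\le0.9\,n\lambda_{m^*}/2.$$
Then (12) gives
$$\|\mathbf Xu\|^2=(\epsilon-r_{m^*})^T\mathbf Xu\le\frac{n\lambda_{m^*}}2\big(2\sqrt{s_0}\|u\|-0.1\|u\|_1\big).$$
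Hence $\|u\|_1\le20\sqrt{s_0}\|u\|$. By (E2) and (4), $\|r_{m^*}-\epsilon\|^2=\|\mathbf Xu\|^2\le Cs_0\ell$.

Let $\zeta^2=s_0\ell/n+\sqrt{\ell/n}$, so that $\sqrt\ell\,\zeta\to0$. Let $\perp$ denote the component orthogonal to $\epsilon$. From $\|\hat R\|\le\|R_{m^*}\|$ and (15),
$$\|\hat R^\perp\|^2\le\|R_{m^*}^\perp\|^2+C\sqrt{\ell/n}\,/n\le C\zeta^2/n.$$
Together with (15) and (E1), this gives $\|\sqrt n\hat R-\epsilon/\sqrt n\|\le C\zeta$. Thus $\sqrt nS(\hat{\mathbf w})=1+O(\zeta)$, and (9) gives $\|u_j-\epsilon/\sqrt n\|\le C(\eta+\zeta)$. The vector $u_j-\epsilon/\sqrt n$ is $\mathcal F_j$-measurable, so
$$\|W-\Omega\mathbf X^T\epsilon/\sqrt n\|_\infty=O_{\mathbb P}\big(\sqrt\ell(\eta+\zeta)\big)=o_{\mathbb P}(1).$$
Also $\zeta\|W\|_\infty=o_{\mathbb P}(1)$ and $\|(\hat\Omega-\Omega)\mathbf X^T\epsilon\|_\infty/\sqrt n=O_{\mathbb P}(\delta_n)$. Theorem 1 completes the proof. □

*Proof of Theorem 2.* Let $e_m=\hat\beta_m^d-\beta_0$. All error terms below are uniform over models with $q_m>0$. By (2) and (4), $S(\mathbf w)^2\ge c/n$ on $\mathcal H_+$. By Proposition 1, it suffices to prove the two uniform approximations.

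**Step 1: estimation loss.** Let $k=\lceil\sqrt n/A\rceil$. Both $\ell/k$ and $k\ell A^2/n$ are $O(\omega_n^{1/2})$. Partition the coordinates into deterministic blocks $J$ with $k\le|J|\le2k$. With probability tending to one, $\|\mathbf X_J\|\le C\sqrt n$ for every block.

Let $r_m^{(J)}$ be the residual of the Lasso of $Y-\mathbf X_J\beta_{0,J}$ on $\mathbf X_{-J}$. The same projection sends $Y-\mathbf X_J\hat\beta^{Lasso}_{m,J}$ to $r_m$. By (5), $\|r_m-r_m^{(J)}\|\le CA\sqrt k$. For $j\in J$, the vector $r_m^{(j)}-r_m^{(J)}$ is $\mathcal F_j$-measurable, so its inner product with $z_j$ is $O_{\mathbb P}(A\sqrt{k\ell})$ uniformly. By (7),
$$\nu_me_{m,j}=z_j^Tr_m^{(J)}+o_{\mathbb P}(\sqrt n)\quad\text{uniformly in }J\text{ and }j\in J.\tag{16}$$

Given $\mathcal F_J$, the matrix with columns $(z_j)_{j\in J}$ has i.i.d. $\mathcal N(0,\Omega_{JJ})$ rows. Diagonalize $\Omega_{JJ}$ and apply Bernstein's inequality. With probability tending to one, for all $J,m,m'$ and with $x=r_m^{(J)}$, $y=r_{m'}^{(J)}$,
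$$\Big|\sum_{j\in J}(z_j^Tx)(z_j^Ty)-\operatorname{tr}(\Omega_{JJ})\,x^Ty\Big|\le C\sqrt{k\ell}\,\|x\|\|y\|.$$
Sum over the blocks, and use (16) and the Cauchy–Schwarz inequality. This gives
$$e_m^Te_{m'}=\operatorname{tr}(\Omega)R_m^TR_{m'}+o_{\mathbb P}(p/n).$$
Averaging with weights $w_mw_{m'}$ proves the approximation for $\mathcal L$.

**Step 2: prediction loss.** We have
$$\mathbf Xe_m=pR_m+(\epsilon-r_m)+(\mathbf X\Omega\mathbf X^T-pI_n)R_m+\mathbf X(\hat\Omega-\Omega)\mathbf X^TR_m.$$
The matrix $\mathbf X\Omega^{1/2}$ is standard Gaussian, so $\|\mathbf X\Omega\mathbf X^T-pI_n\|=O_{\mathbb P}(\sqrt{np})$ and $\|\mathbf X\|=O_{\mathbb P}(\sqrt p)$. Also $\|(\hat\Omega-\Omega)\mathbf X^TR_m\|_\infty=O_{\mathbb P}(s_\Omega\ell/n)$. Therefore
$$\|\mathbf Xe_m-pR_m\|=O_{\mathbb P}\big(\sqrt p+p\delta_n/\sqrt n\big),$$
which is $o_{\mathbb P}(p/\sqrt n)$ when $p/n\to\infty$. Averaging proves the approximation for $L_n$. □

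*Proof of Proposition 3.* The statement does not involve $\hat\Omega$, so take $\hat\Omega=I_p$. Assume $\mu\le1$. The constants below do not depend on $\mu$.

**Step 1: limiting equations.** Consider a model with $q_m>0$. Write $\kappa=\kappa_m$, $\tau=\sqrt n\|R_m\|$ and $x_j=\sqrt n\hat\beta^d_{m,j}$. By (4) and (15), $1/2\le\tau\le C$. By the KKT conditions, $\sqrt n\hat\beta^{Lasso}_{m,j}$ is the soft-thresholding of $x_j$ at level $\kappa\tau$.

By (16) and $\|r_m-r_m^{(J)}\|\le CA\sqrt k$, the values $(x_j-\mu)/\tau$ are uniformly within $o_{\mathbb P}(1)$ of $z_j^Tr_m^{(J)}/\|r_m^{(J)}\|$. The latter are i.i.d. $\mathcal N(0,1)$ within each block. Since $\ell/k\to0$, the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound show that their empirical law tends to $\mathcal N(0,1)$, uniformly in $m$. The second moments converge by Theorem 2. Hence the empirical law of the values $(x_j-\mu)/\tau$ converges in both the Kolmogorov and the quadratic Wasserstein distance, uniformly in $m$.

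Let $g\sim\mathcal N(0,1)$, let $H$ be the soft-thresholding of $\mu+\tau g$ at $\kappa\tau$, and let $\pi=\mathbb P(H\ne0)$. Expectations are over $g$ only. We have $\hat s_m/n=\pi+o_{\mathbb P}(1)$ and $\mathbf X^TR_m=\hat\beta^d_m-\hat\beta_m^{Lasso}$. With (15), this gives
$$Y^TR_m=1+\mu^2-\mu\,\mathbb EH+o_{\mathbb P}(1).\tag{17}$$
Evaluating $r_m^TR_m=\nu_m\tau^2/n$ in the same way gives
$$(1-\pi)\tau^2=1-\mathbb E[(H-\mu)(\mu+\tau g-H)]+o_{\mathbb P}(1).$$
Since $\mathbb E[gH]=\tau\pi$, we obtain
$$\tau^2=1+\mu^2-2\mu\,\mathbb EH+\mathbb EH^2+o_{\mathbb P}(1).\tag{18}$$
This is the known fixed-point equation of the Lasso (see Miolane and Montanari, 2021), here uniformly over the models with $q_m>0$.

**Step 2: single models.** Since $\mathbb EH=\int_0^\mu\mathbb P(|u+\tau g|>\kappa\tau)\,du$,
$$\mu\,\mathbb P(|g|>\kappa)\le\mathbb EH\le\mu\pi.$$
For $|x-\kappa|\le2$, the Gaussian tail satisfies $\mathbb P(g>x+1/(1+\kappa))\ge c\,\mathbb P(g>x)$. Taking $x=\kappa\pm\mu/\tau$ gives $\mathbb EH^2\ge c\pi/(1+\kappa)^2$. Thus $\mathbb EH^2-2\mu\mathbb EH$ is negative only if $1+\kappa\ge c/\mu$, and then $\pi\le Ce^{-c/\mu^2}$. By (18),
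$$\min_{m:\,q_m>0}n\|R_m\|^2\ge1+\mu^2-Ce^{-c/\mu^2}-o_{\mathbb P}(1).\tag{19}$$

**Step 3: an average of two models.** Since $\kappa_{m^*}\to\infty$, Step 1 gives $\|\hat\beta_{m^*}^{Lasso}\|=o_{\mathbb P}(1)$. Hence $\|nR_{m^*}-Y\|=o_{\mathbb P}(\sqrt n)$.

With probability tending to one, the KKT conditions give $\hat s_m\kappa_m^2\le\|\mathbf X\|^2\le5n$ for all $m$. So $\kappa_m\ge4$ implies $\nu_m\ge n/2$, and Lemma 3(b) then shows that $\kappa_1<4$. The first model $m$ with $\kappa_m\ge4$ has $\kappa_m<8$ and is regular. For this model, $\mathbb EH\ge c\mu$ and $\mathbb EH^2\le C$. By (17) and (18),
$$n\|(1-w)R_{m^*}+wR_m\|^2=1+\mu^2-2w\mu\,\mathbb EH+w^2\,\mathbb EH^2+o_{\mathbb P}(1).$$
Take $w$ to be a small multiple of $\mu^2$. Proposition 1 gives $nS(\hat{\mathbf w})^2\le1+\mu^2-c\mu^4+o_{\mathbb P}(1)$. For small $\mu$, comparison with (19) proves the result. □

*Proof for Example 1.* Write $r(\mathbf w)=\sum_mw_mr_m$. The LPS criterion equals
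$$\frac1n\big\|(I_n-\mathbf X\mathbf X^T/n)\,r(\mathbf w)\big\|^2+\frac{2\hat\sigma^2}n\sum_mw_m\hat s_m.$$
All eigenvalues of $\mathbf X\mathbf X^T$ are $(1+o_{\mathbb P}(1))n^2$. The criterion is therefore $(1+o_{\mathbb P}(1))\,n\|r(\mathbf w)\|^2+O_{\mathbb P}(1)$, uniformly in $\mathbf w$. The KKT conditions give $\|r_1\|=O_{\mathbb P}(n\lambda_1)=o_{\mathbb P}(1)$. So any minimizer has $\|r(\mathbf w)\|=o_{\mathbb P}(1)$, and its correction term is $X_1^Tr(\mathbf w)/n=o_{\mathbb P}(n^{-1/2})$.

Under $\beta_0=0$ the columns are exchangeable. The probability that some Lasso on the grid selects the first variable is then at most $Mn/p\to0$. The law in the example has Kullback–Leibler divergence $9/2$ from that law, so this probability also tends to zero in the example. The first coordinate of the LPS estimator is thus $o_{\mathbb P}(n^{-1/2})$. Its interval has half-length $(1.96+o_{\mathbb P}(1))/\sqrt n$ and misses $3/\sqrt n$ with probability tending to one. □

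## References

Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Annals of Statistics* 24, 122–140.

Bellec, P. C., J.-H. Du, T. Koriyama, P. Patil and K. Tan (2025). Corrected generalized cross-validation for finite ensembles of penalized estimators. *Journal of the Royal Statistical Society B*; arXiv:2310.01374.

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49, 1864–1903.

Bellec, P. C. and C.-H. Zhang (2022). De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli* 28, 713–743.

Bellec, P. C. and C.-H. Zhang (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Annals of Statistics* 51, 391–436.

Bradic, J., J. Fan and Y. Zhu (2022). Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics* 50, 615–639. Theorem numbering follows arXiv:1802.09117.

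Celentano, M., A. Montanari and Y. Wei (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Annals of Statistics* 51, 2194–2220.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50, 265–289.

Javanmard, A. and A. Montanari (2014). Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. *IEEE Transactions on Information Theory* 60, 6522–6554.

Javanmard, A. and A. Montanari (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Annals of Statistics* 46, 2593–2622.

Léonard, L., E. Pircalabelu and R. von Sachs (2025). High-dimensional inference for model averaging estimators. LIDAM Discussion Paper ISBA 2025/14 (the version referred to here). Accepted in *Statistica Sinica*, doi:10.5705/ss.202025.0211.

Liu, M., E. Katsevich, L. Janson and A. Ramdas (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika* 109, 277–293.

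Miolane, L. and A. Montanari (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics* 49, 2313–2335.

Raskutti, G., M. J. Wainwright and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* 11, 2241–2259.

Sankar, A., D. A. Spielman and S.-H. Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications* 28, 446–476.

Sun, T. and C.-H. Zhang (2012). Scaled sparse linear regression. *Biometrika* 99, 879–898.

Tibshirani, R. J. (2013). The Lasso problem and uniqueness. *Electronic Journal of Statistics* 7, 1456–1490.

Tibshirani, R. J. and J. Taylor (2012). Degrees of freedom in Lasso problems. *Annals of Statistics* 40, 1198–1232.

Üstünel, A. S. and M. Zakai (2000). *Transformation of Measure on Wiener Space*. Springer.

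van de Geer, S., P. Bühlmann, Y. Ritov and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics* 42, 1166–1202.

Wan, Z., F. Fang and B. Jiang (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B* 76, 217–242.

Zhu, Y. and J. Bradic (2018). Significance testing in non-sparse high-dimensional linear models. *Electronic Journal of Statistics* 12, 3312–3364.
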